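# Sparse Recovery via $\ell_p^p/\ell_q^p$ Minimization with Sparse Sensing Matrices: A Critical Denominator Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery theory for the $\ell_p^p/\ell_q^p$ ratio model, $0<p\le1<q$, has been developed for dense random matrices and restricted isometries. This paper asks which denominators can be used when the sensing matrix is sparse. For a random binary or signed matrix with $n$ columns, $d$ nonzeros per column and $D$ per row, where $3\le d<D$, the answer changes at
$$r=1+\frac{\log(d-1)}{\log(D-1)}\in(1,2).$$
The largest uniformly recoverable sparsity is of order $n$ for $q<r$, of order $n/(\log n)^{p/(r-p)}$ for $q=r$, and of order $n^{(1/p-1/r)/(1/p-1/q)}$ for $q>r$. We also determine the worst-case noise amplification of the model in all three regimes. The main tool is the endpoint inequality $\|x\|_{r,\infty}\le C\|Ax\|_{r,1}$, which holds for all vectors with at most $\gamma n$ nonzeros. It also gives the order of the $\ell_q$-distortion of the null space for every $q$, sharpening results of Guruswami, Manohar and Mosheiff for fixed degrees.

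**Keywords:** Compressed sensing; ratio minimization; sparse sensing matrices; exact and stable recovery; expander graphs

## 1. Introduction

In compressed sensing, one observes $b=Ax+e$ with $A\in\mathbb R^{m\times n}$ and $m<n$, and uses the sparsity of $x$ to reconstruct it. Basis pursuit does so by minimizing the $\ell_1$ norm [1]. Quotients of norms are a popular alternative because, like sparsity itself, they do not change when the signal is rescaled. Examples include $\ell_1/\ell_2$ [2, 3, 4], $\ell_1/\ell_q$ [5] and related fractional penalties [6]. Yu and Huang [7] analyze the two-parameter family
$$
\mathcal Q_{p,q}:\ \min_{z\ne0}\Big\{\frac{\|z\|_p^p}{\|z\|_q^p}:Az=b\Big\},\qquad
\mathcal Q^{\varepsilon}_{p,q}:\ \min_{z\ne0}\Big\{\frac{\|z\|_p^p}{\|z\|_q^p}:\|Az-b\|_2\le\varepsilon\Big\},
$$
where $0<p\le1<q<\infty$. They show that $\mathcal Q_{p,q}$ recovers every nonzero $s$-sparse vector if the null-space ratio
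$$\nu_{p,q}(A):=\min_{h\in\ker A\setminus\{0\}}\frac{\|h\|_p}{\|h\|_q}$$
exceeds $3^{1/p}s^{1/p-1/q}$. For $p=1$ they verify this condition for sub-Gaussian matrices, with essentially the same sampling rate for all $1<q\le2$. Their stability results use the restricted isometry property (RIP), and their experiments favor $q$ between $1.5$ and $2$.

These results leave open the case of sparse sensing matrices. Such matrices can be stored and applied in linear time, and they work well with basis pursuit [8, 9]. Our first goal is to decide which denominators they admit, and how many nonzeros can be recovered for each $(p,q)$. We are not aware of earlier work on this question.

The closest results concern the geometry of the null space. Guruswami, Manohar and Mosheiff [10] study random signed matrices with $d$ nonzeros per column and $D$ per row, and the distortion $\Delta_q:=n^{1-1/q}/\nu_{1,q}(A)$. They prove that $\Delta_q$ is bounded when $q<2$ and $d>72D^{q-1}$, and that the $\ell_q$ version of the RIP fails when $d$ is below roughly $D^{q-1}$. They also show that $\Delta_2\ge n^{\Omega(\log(D/d)/\log D)}$. This determines neither the threshold in $q$ for given degrees nor the exponent beyond it. In coding theory, Vontobel and Koetter [11, Proposition 49] construct a pseudocodeword $w$ with $\|w\|_1^2/\|w\|_2^2=O(n^{2-2/r})$, so the number $r$ is implicit in their upper bound. Their vector satisfies a relaxation of the equations and need not lie in the null space.

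Noise raises a further difficulty, since the restricted isometry constants of these matrices tend to one as the order grows. Our second goal is to find a substitute for the RIP that identifies how much $\mathcal Q^\varepsilon_{p,q}$ amplifies noise.

The contributions are as follows.

(i) We prove an endpoint lower estimate for $A$ on sparse vectors. It is deterministic and uses only an expansion property (Theorem 3.2).

(ii) We determine $\nu_{p,q}(A)$ and the largest uniformly recoverable sparsity up to constant factors, for every $(p,q)$ and all fixed degrees. This includes a logarithmic correction at $q=r$ (Theorem 4.2).

(iii) We prove stable recovery for compressible signals (Theorem 5.1) and determine the order of the noise amplification (Theorem 5.2). This order is optimal among all decoders exactly when $q<r$.

Section 2 describes the matrix model. Section 3 proves the endpoint estimate and constructs vectors that attain it. Sections 4 and 5 treat exact and stable recovery, and Section 6 concludes.

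## 2. Notation and Preliminaries

Fix integers $3\le d<D$ and put
$$B:=(d-1)(D-1),\qquad r:=\frac{\log B}{\log(D-1)}\in(1,2).$$
Thus $(D-1)^{r-1}=d-1$. Positive constants $c,C$, and those implied by $\asymp$, may depend on $d,D$, the norm exponents and the constant $K$ below. They do not depend on $n$ or on any sparsity level. "With high probability" means with probability tending to one as $n\to\infty$ with $m=dn/D$ an integer.

Write $x_1^*\ge x_2^*\ge\cdots$ for the ordered magnitudes of $x$, and $\sigma_s(x)_p$ for its best $s$-term approximation error in $\ell_p$. We use the Lorentz quasi-norms
$$\|x\|_{r,\infty}:=\max_j j^{1/r}x_j^*,\qquad \|x\|_{r,1}:=\sum_j j^{1/r-1}x_j^*,$$
and Stechkin's inequality $\sigma_k(x)_q\le k^{1/q-1/p}\|x\|_p$ for $p<q$ [1, Proposition 2.3]. Define
$$\Gamma_q(k):=\Big(\sum_{j\le k}j^{-q/r}\Big)^{1/q},\qquad \Lambda_{p,q}(k):=\frac{k^{1/p-1/r}}{\Gamma_q(k)}.$$
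Then $\Gamma_q(k)\ge k^{1/q-1/r}$, and
$$
\Gamma_q(k)\asymp\begin{cases}k^{1/q-1/r},&q<r,\\ (\log 2k)^{1/r},&q=r,\\ 1,&q>r.\end{cases}\tag{2.1}
$$

**Definition 2.1 (Regular matrices).** A matrix $A\in\{0,\pm1\}^{m\times n}$ is *$(d,D)$-regular* if each column has $d$ nonzeros and each row has $D$. Its bipartite graph $G$ joins row $i$ to column $v$ when $A_{iv}\ne0$. In a *random* $(d,D)$-regular matrix, $G$ is uniform among simple bipartite graphs with these degrees. The nonzero entries are either all $1$ or independent uniform signs. Our results hold for both choices.

Two distinct columns are *adjacent* if they share a row. For a set $T$ of columns, let $N(T)$ be the set of rows that meet $T$, and let $G_T$ be the subgraph on $T\cup N(T)$. The *excess*
$$\operatorname{ex}(T):=(d-1)|T|-|N(T)|$$
is the number of edges of $G_T$ minus its number of vertices.

**Definition 2.2 (Logarithmic expansion).** A regular matrix has property $\mathrm E(K)$ if
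$$\operatorname{ex}(T)\log(n/|T|)\le K|T|\qquad\text{for every nonempty }T\subseteq[n].$$

We use the configuration model, which matches the $dn$ half-edges on the two sides uniformly at random. Its graph is simple with probability bounded away from zero, and is then uniform [12, Section 4.1]. Events of high probability therefore transfer to $G$. The next lemma is a standard union bound.

**Lemma 2.3.** *There is $K=K(d,D)$ such that a random $(d,D)$-regular matrix has property $\mathrm E(K)$ with high probability.*

*Proof.* Sets with $|T|>n/2$ satisfy the inequality once $K\ge d$. Fix $T$ with $|T|=k\le n/2$, put $\lambda=\log(n/k)$, and match its $dk$ half-edges in turn. Each step meets a previously visited row with conditional probability at most $2Dk/n$. The number of such steps is $dk-|N(T)|=k+\operatorname{ex}(T)$.

Let $j$ be the least integer exceeding $k+Kk/\lambda$. A violation requires $j$ such steps, so we may assume $j\le dk$. The probability that some $k$-set violates the inequality is then at most
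$$\binom nk2^{dk}(2D)^{dk}e^{-\lambda j}\le\big(e^{1-K}(4D)^d\big)^k\le2^{-k}$$
for $K$ large. For each fixed $k$ the left side is $O(1/n)$, because $j\ge k+1$. The sum over $k$ therefore tends to zero. ∎

**Lemma 2.4** ([12, Theorem 4(ii)] for binary entries; [10, Theorem 2] for random signs). *With high probability, every nonzero singular value of a random $(d,D)$-regular matrix is at least $\sqrt{D-1}-\sqrt{d-1}-o(1)$.*

## 3. An Endpoint Lower Estimate for Sparse Vectors

### 3.1. The estimate under logarithmic expansion

Suppose that a vector nearly satisfies $Ax=0$. On a tree, each large entry forces further entries along $d-1$ new rows, and each of these rows can divide it among $D-1$ columns. The exponent $r$ is the one for which this division preserves $\sum|x_v|^r$. At this exponent there is no margin to absorb the effect of cycles. The following lemma supplies the required control: the excess of a set is small compared with the size of any subset from which the whole set can be reached quickly.

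**Lemma 3.1.** *Let $U\subseteq T\subseteq[n]$. Suppose that every column of $T$ is joined to $U$ by a chain of at most $L$ adjacencies within $T$. Suppose also that $\operatorname{ex}(T')\le\xi|T'|$ for all $T'\subseteq T$, where $0<(2L+1)\xi\le\eta\le1/2$. Then $\operatorname{ex}(T)\le2\eta|U|$.*

*Proof.* Assume $\operatorname{ex}(T)>0$. Take a breadth-first spanning forest of $G_T$ with root set $U$. Its depth is at most $2L+1$, so the path from any vertex to its root contains at most $L$ columns outside $U$. The number of edges of $G_T$ outside the forest is $z=\operatorname{ex}(T)+|U|$.

Let $H$ consist of $U$, these $z$ edges, and the forest paths from their endpoints to the roots. It is a forest with $|U|$ components together with $z$ further edges. Hence its number of edges minus its number of vertices is $\operatorname{ex}(T)$. Its column set $T'$ satisfies $|T'|\le|U|+2Lz\le(2L+1)z$.

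The graph $G_{T'}$ is obtained from $H$ by adding edges, each of which brings at most one new vertex. Consequently
$$\operatorname{ex}(T)\le\operatorname{ex}(T')\le\xi(2L+1)z\le\eta\big(\operatorname{ex}(T)+|U|\big).$$
Rearranging gives the claim. ∎

**Theorem 3.2 (Endpoint estimate).** *There are $\gamma=\gamma(d,D,K)\in(0,1)$ and $C=C(d,D)$ such that every $(d,D)$-regular matrix with property $\mathrm E(K)$ satisfies*
$$\|x\|_{r,\infty}\le C\|Ax\|_{r,1}\qquad\text{whenever }\|x\|_0\le\gamma n.$$

*Proof.* Normalize $\|x\|_{r,\infty}=1$, and set $a_v=|x_v|$ and $S_t=\{v:a_v>t\}$. Then
$$|S_t|\le t^{-r}\qquad(t>0).\tag{3.1}$$
Choose $j$ with $j^{1/r}x_j^*=1$ and put $\tau=x_j^*/2$. At least $(2\tau)^{-r}$ entries satisfy $a_v\ge2\tau$.

*Step 1: a convex test function.* Let $\kappa=(r-1)/2$ and define
$$\phi(t)=\int_0^t u^\kappa\min(u,\tau)^\kappa\,du,\qquad \psi(t)=(D-1)\,\phi\Big(\frac t{D-1}\Big),\qquad \Phi=\phi+\psi.$$
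These functions are convex and increasing. They satisfy $\Phi\le2\phi$ and $\Phi'(t)\le2\phi'(t)\le2t^{r-1}$. Moreover,
$$\lambda^\kappa\phi'(t)\le\phi'(\lambda t)\le\lambda^{r-1}\phi'(t)\qquad(\lambda\ge1).\tag{3.2}$$
Put $\omega=(d-1)\psi-\phi=(d-1)\Phi-d\phi$. Since $d-1=(D-1)^{2\kappa}$,
$$\omega'(t)=t^\kappa\big[\min(t,(D-1)\tau)^\kappa-\min(t,\tau)^\kappa\big]\ge0.$$
The choice of $\tau$ now gives
$$\sum_v\omega(a_v)\ge(2\tau)^{-r}\omega(2\tau)=2^{-r}\int_1^2u^\kappa(u^\kappa-1)\,du=:c_0>0.\tag{3.3}$$

*Step 2: summing over the rows.* Let $w_1\ge\dots\ge w_D$ be the values $a_v$ on the columns that meet row $i$. Put $M_i=w_1$ and $\rho_i=|(Ax)_i|$. The triangle inequality gives $w_2+\dots+w_D\ge M_i-\rho_i$. Bounding $\phi$ below by its tangent at $\mu=M_i/(D-1)$, we obtain
$$\sum_{l\ge2}\phi(w_l)\ge\psi(M_i)-\phi'(\mu)\rho_i.$$

Call the row *loose* if $w_2>M_i/2$. Put $w=M_i/3$, and note that $\mu\le w$ because $D\ge4$. For a loose row, (3.2) shows that the tangent bound for $\phi(w_2)$ has slack at least
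$$\int_w^{3w/2}\big(\phi'(u)-\phi'(w)\big)\,du\ge w\phi'(w)\int_1^{3/2}(\lambda^\kappa-1)\,d\lambda.$$
Here $w\phi'(w)\ge\phi(w)\ge3^{-r}\phi(M_i)\ge\Phi(M_i)/18$. With $c_1=\frac1{18}\int_1^{3/2}(\lambda^\kappa-1)\,d\lambda$, every row therefore satisfies
$$\sum_{l=1}^D\phi(w_l)\ge\Phi(M_i)+c_1\Phi(M_i)\mathbf 1_{\{i\text{ loose}\}}-M_i^{r-1}\rho_i.\tag{3.4}$$

The left sides of (3.4) sum to $d\sum_v\phi(a_v)$. Since $\{i:M_i>t\}=N(S_t)$,
$$\sum_i\Phi(M_i)=\int_0^\infty|N(S_t)|\,\Phi'(t)\,dt=(d-1)\sum_v\Phi(a_v)-\int_0^\infty\operatorname{ex}(S_t)\Phi'(t)\,dt.$$
By (3.1), the $j$th largest $M_i$ is at most $(d/j)^{1/r}$. The rearrangement inequality then gives $\sum_iM_i^{r-1}\rho_i\le d\|Ax\|_{r,1}$. Write $Q=\sum_{i\text{ loose}}\Phi(M_i)$. Summing (3.4) and using (3.3) yields
$$c_0+c_1Q\le\int_0^\infty\operatorname{ex}(S_t)\Phi'(t)\,dt+d\|Ax\|_{r,1}.\tag{3.5}$$

*Step 3: sources.* Call $v\in\operatorname{supp}x$ a *source* if no adjacent column $u$ has $a_u\ge2a_v$. Let $P(t)$ be the number of sources in $S_t$. Let $I(t)$ be the number of *isolated* columns of $S_t$, meaning those adjacent to no other column of $S_t$. We claim that
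$$\int_0^\infty P(t)\Phi'(t)\,dt=\sum_{v\text{ source}}\Phi(a_v)\le2\int_0^\infty I(t)\Phi'(t)\,dt+DQ.\tag{3.6}$$

Let $v$ be a source. If all adjacent columns have $a_u\le a_v/2$, then $v$ is isolated for $a_v/2\le t<a_v$. By convexity it contributes at least $\Phi(a_v)-\Phi(a_v/2)\ge\Phi(a_v)/2$ to $\int I\Phi'$.

Otherwise $v$ shares a row $i$ with some $u$ satisfying $a_u>a_v/2$. If $M_i=a_v$, the second largest value in that row is at least $a_u>M_i/2$. If $M_i>a_v$, it is at least $a_v$, and $a_v>M_i/2$ because $v$ is a source. In both cases row $i$ is loose and $\Phi(a_v)\le\Phi(M_i)$. Each row is used by at most $D$ sources, which proves (3.6).

*Step 4: the excess of the level sets.* Put $\eta=c_1/(2D)\le1/4$ and $\lambda(t)=\log(nt^r)$. Let $\lambda_0\ge3K/\eta$ be a constant to be chosen, and define $t_0$ by $\lambda(t_0)=\lambda_0$.

Fix $t\ge t_0$ and set $L=\lfloor\eta\lambda(t)/(3K)\rfloor\ge1$. Remove the isolated columns from $S_t$ to obtain $T$. Each removed column forms a star component of $G_{S_t}$, so $\operatorname{ex}(S_t)=\operatorname{ex}(T)-I(t)$.

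Let $U$ consist of the sources in $T$ together with $T\cap S_{2^Lt}$. From any column of $T$ that is not a source, we can move to an adjacent column of at least twice the magnitude, and that column also lies in $T$. Hence $U$ is reached within $L$ moves.

By $\mathrm E(K)$ and (3.1), every $T'\subseteq T$ satisfies $\operatorname{ex}(T')\le\xi|T'|$ with $\xi=K/\lambda(t)$. Also $(2L+1)\xi\le3L\xi\le\eta$. Lemma 3.1 and (3.1) give
$$\operatorname{ex}(S_t)+I(t)\le2\eta\big(P(t)+(2^Lt)^{-r}\big)\le2\eta P(t)+2\cdot2^{-\eta\lambda(t)/(3K)}\,t^{-r}.$$
For $0<t<t_0$ we use the trivial bound $\operatorname{ex}(S_t)+I(t)\le d|S_t|\le d\gamma n$.

Integrate these two bounds against $\Phi'$. By (3.6) and the choice of $\eta$, we have $2\eta\int P\Phi'\le\int I\Phi'+c_1Q$. Using also $\Phi'(t)\le2t^{r-1}$ and $nt_0^r=e^{\lambda_0}$, we get
$$\int_0^\infty\operatorname{ex}(S_t)\Phi'(t)\,dt\le c_1Q+2d\gamma e^{\lambda_0}+4\int_{\lambda_0}^\infty2^{-\eta\lambda/(3K)}\,d\lambda.$$
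Choose $\lambda_0$ so that the last term is at most $c_0/4$. Then choose $\gamma$ so that $2d\gamma e^{\lambda_0}\le c_0/4$. Substitution in (3.5) gives $\|Ax\|_{r,1}\ge c_0/(2d)$. ∎

The following consequence takes the place of the RIP in the recovery analysis.

**Corollary 3.3.** *Let $A$ be as in Theorem 3.2, let $0<p\le1<u<\infty$, and let $1\le k\le\gamma n$ be an integer. Every $h\in\mathbb R^n$ satisfies*
$$\|h\|_u\le C\,\Gamma_u(k)\,E_k(h),\qquad E_k(h):=k^{1/r-1/p}\|h\|_p+k^{1/r-1/2}\|Ah\|_2.$$

*Proof.* Let $T$ index the $k$ largest entries of $h$. The vector $Ah_T$ is supported on at most $dk$ rows. On each of them it differs from $Ah$ by at most $Dh_k^*\le Dk^{-1/p}\|h\|_p$. Thus
$$\|Ah_T\|_2\le\|Ah\|_2+Ck^{1/2-1/p}\|h\|_p.$$
Since $r<2$, the Cauchy–Schwarz inequality gives $\|Ah_T\|_{r,1}\le Ck^{1/r-1/2}\|Ah_T\|_2\le CE_k(h)$. Theorem 3.2 now yields $h_j^*\le Cj^{-1/r}E_k(h)$ for $j\le k$, so $\|h_T\|_u\le C\Gamma_u(k)E_k(h)$. Finally, $\|h_{T^c}\|_u\le k^{1/u-1/p}\|h\|_p\le\Gamma_u(k)E_k(h)$ by Stechkin's inequality. ∎

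### 3.2. Sharpness at every sparsity level

The vector below is the tree vector of [10], and its magnitudes are those of the canonical completion of [11]. In [10] it is confined to a neighborhood without cycles. To obtain sharp exponents, we continue it to depth $\log_Bn-O(1)$ and estimate the error caused by cycles.

**Proposition 3.4.** *Fix $q>1$. With high probability, a random $(d,D)$-regular matrix has the following property. For every $1\le k\le n$ there is a $k$-sparse vector $y$ with*
$$\|y\|_1\le Ck^{1-1/r},\qquad\|Ay\|_2\le Ck^{1/2-1/r},\qquad\|y\|_q\ge c\,\Gamma_q(k).$$

*Proof.* If $q<r$, take $k$ entries equal to $k^{-1/r}$ and use $\|A\|_{2\to2}\le\sqrt{dD}$. Assume from now on that $q\ge r$.

Let $V_j$ be the set of columns at distance $2j$ from column $1$ in $G$, and let $R_j$ be the set of rows at distance $2j+1$. Then $|V_j|\le\frac32B^j$ and $|R_j|\le dB^j$. Take a breadth-first tree from column $1$. Let $Z_j$ count the edges outside this tree that meet $R_0\cup\dots\cup R_j$. Put $N_j=2dDB^j$, and let $\ell_0$ be the largest integer with $DN_{\ell_0}\le n$, so that $B^{\ell_0}\asymp n$.

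In the configuration model, breadth-first exploration exposes the edges meeting $R_0\cup\dots\cup R_j$ in at most $N_j$ steps. For $j\le\ell_0$, each step reaches a previously discovered vertex with conditional probability at most $DN_j/n$. Hence $Z_j$ is stochastically dominated by a binomial variable with mean $\mu_j=DN_j^2/n\asymp B^{2j-\ell_0}$. It follows that, with high probability,
$$Z_j\le2^{\ell_0-j+1}\mu_j\quad(0\le j\le\ell_0),\qquad Z_{\lfloor\ell_0/3\rfloor}=0.\tag{3.7}$$
Indeed, Markov's inequality bounds the total failure probability for $j\le3\ell_0/4$ by $2^{-\ell_0/4}$. For larger $j$, Chebyshev's inequality bounds it by $\sum_j\mu_j^{-1}=O(n^{-1/2})$. The last assertion holds because $\mu_{\lfloor\ell_0/3\rfloor}=O(n^{-1/3})$.

Assume (3.7). Given $k\ge2$, let $\ell\le\ell_0$ be the largest integer with $2B^\ell\le k$. For $k=1$ take $\ell=0$. In either case $B^\ell\asymp k$. Set $y_1=1$. If $v\in V_j$, $1\le j\le\ell$, has parent row $i$ and grandparent column $u$, set
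$$y_v=-\frac{A_{iu}A_{iv}}{D-1}\,y_u.$$
Set all other entries to zero. Then $y$ is $k$-sparse, $|y_v|=(D-1)^{-j}$ on $V_j$ for $j\le\ell$, and
$$\|y\|_1\le3(d-1)^\ell=3B^{\ell(1-1/r)}.$$

For $i\in R_j$ we have $|(Ay)_i|\le D(D-1)^{-j}$. This entry vanishes if $j<\ell$ and all edges at $i$ belong to the tree. Entries outside $R_0\cup\dots\cup R_\ell$ vanish as well. Therefore
$$\|Ay\|_2^2\le D^2\sum_{j<\ell}Z_j(D-1)^{-2j}+dD^2B^\ell(D-1)^{-2\ell}.$$
By (3.7), and since $(d-1)^2/2\ge2$,
$$\sum_{j<\ell}Z_j(D-1)^{-2j}\le C\Big(\frac2B\Big)^{\ell_0}\sum_{j<\ell}\Big(\frac{(d-1)^2}2\Big)^j\le C\Big(\frac{d-1}{D-1}\Big)^\ell.$$
As $(d-1)/(D-1)=B^{1-2/r}$, we conclude that $\|Ay\|_2^2\le Ck^{1-2/r}$.

For $q>r$, the bound $\|y\|_q\ge1$ completes the proof. For $q=r$, (3.7) gives $|V_j|\ge B^j$ for $j\le\ell_0/3$. Each such level with $j\le\ell$ contributes at least $1$ to $\|y\|_r^r$. Hence $\|y\|_r^r\ge(\ell+1)/3\ge c\,\Gamma_r(k)^r$. ∎

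**Remark 3.5.** A $k$-sparse vector satisfies $\|x\|_2\le C\|x\|_{r,\infty}$ and $\|Ax\|_{r,1}\le Ck^{1/r-1/2}\|Ax\|_2$. Thus Theorem 3.2 and Proposition 3.4 give, with high probability,
$$\min_{0<\|x\|_0\le k}\frac{\|Ax\|_2}{\|x\|_2}\asymp k^{1/2-1/r}\qquad(1\le k\le\gamma n).$$
All columns have norm $\sqrt d$. Hence no rescaling of $A$ keeps its restricted isometry constants away from one as $k$ grows.

## 4. Exact Recovery for $\mathcal Q_{p,q}$ Minimization

### 4.1. Uniform recoverability and local optimality

Let $s_{p,q}(A)$ be the largest $s\le n$ such that every nonzero $s$-sparse $x$ is the unique minimizer of $\mathcal Q_{p,q}$ with $b=Ax$. The next proposition shows that the null-space ratio determines this number up to constants. Part (i) is [7, Theorem 4.3]. The limiting argument in part (ii) is familiar from the $\ell_1/\ell_2$ model [4].

**Proposition 4.1.** *Let $A$ be any matrix with a nontrivial null space, let $1\le s\le n$, and write $\nu=\nu_{p,q}(A)$.*

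*(i) If $\nu>3^{1/p}s^{1/p-1/q}$, then $s_{p,q}(A)\ge s$.*

*(ii) If $\nu<s^{1/p-1/q}$, then no vector $x$ with exactly $s$ nonzeros, all of equal magnitude, minimizes $\mathcal Q_{p,q}$ with $b=Ax$.*

*(iii) If $p=1$ and $(1+2^q)\nu<s^{1-1/q}$, then some nonzero $s$-sparse $x$ is not even a local minimizer.*

*Proof of (ii) and (iii).* Let $h\in\ker A$ attain $\nu$, with $\|h\|_1=1$. In (ii), the objective at $x$ is $s^{1-p/q}$. Its value at $x+th$ tends to the smaller number $\nu^p$ as $t\to\infty$.

For (iii), let $S$ index the $s$ largest entries of $h$. Stechkin's inequality gives
$$H:=\|h_S\|_q\ge1/\nu-s^{1/q-1}>2^qs^{1/q-1}.$$
Define $x$ on $S$ by $|x_v|=|h_v|+Hs^{-1/q}$, with signs chosen so that $x_vh_v\ge0$, and put $x=0$ off $S$. Then $\|x\|_q\le2H$ and $\|x\|_1\ge Hs^{1-1/q}>2^q$. The right derivative of $\log(\|x+th\|_1/\|x+th\|_q)$ at $t=0$ equals
$$\frac1{\|x\|_1}-\frac{\sum_{v\in S}|x_v|^{q-1}|h_v|}{\|x\|_q^q}<2^{-q}-\frac{H^q}{(2H)^q}=0.\qquad∎$$

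### 4.2. The critical denominator exponent

For $q>r$, put
$$\theta:=\frac{1/p-1/r}{1/p-1/q}\in(0,1).$$

**Theorem 4.2 (Order of uniform recovery).** *Fix $3\le d<D$ and $0<p\le1<q<\infty$. With high probability, a random $(d,D)$-regular matrix satisfies $\nu_{p,q}(A)\asymp\Lambda_{p,q}(n)$ and*
$$
s_{p,q}(A)\asymp s_*(n):=\begin{cases}n,&q<r,\\ n\,(\log n)^{-p/(r-p)},&q=r,\\ n^{\theta},&q>r.\end{cases}
$$

*Proof.* By Lemma 2.3, we may apply Corollary 3.3 with $u=q$ and $k=\lfloor\gamma n\rfloor$ to every $h\in\ker A$. This gives $\nu_{p,q}(A)\ge c\Lambda_{p,q}(n)$.

For $q<r$, the reverse inequality follows from $\|h\|_p\le n^{1/p-1/q}\|h\|_q$. For $q\ge r$, take $y$ from Proposition 3.4 with $k=n$. As in [10], let $z$ be its orthogonal projection onto the row space of $A$, and put $h=y-z\in\ker A$. Lemma 2.4 gives
$$\|z\|_2\le C\|Ay\|_2\le Cn^{1/2-1/r}.$$
It follows that
$$\|h\|_p\le n^{1/p-1}\big(\|y\|_1+\sqrt n\,\|z\|_2\big)\le Cn^{1/p-1/r}.$$
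Moreover, $\|z\|_q\le n^{\max(1/q-1/2,\,0)}\|z\|_2$. This is $o(1)$ for $q>r$ and $O(1)$ for $q=r$, so in both cases it is $o(\Gamma_q(n))$. Hence $\|h\|_q\ge c\Gamma_q(n)$ for large $n$, and $\nu_{p,q}(A)\le C\Lambda_{p,q}(n)$.

Parts (i) and (ii) of Proposition 4.1 now show that $s_{p,q}(A)^{1/p-1/q}\asymp\Lambda_{p,q}(n)$. The three cases follow from (2.1). ∎

Taking $p=1$ gives the distortion of the null space.

**Corollary 4.3.** *With high probability,*
$$
\Delta_q\asymp\begin{cases}1,&q<r,\\(\log n)^{1/r},&q=r,\\ n^{1/r-1/q},&q>r.\end{cases}
$$

**Remark 4.4 (Comparison with [10]).** For fixed degrees, the sufficient condition $d>72D^{q-1}$ of [10, Corollary 5] for bounded distortion is replaced by the necessary and sufficient condition
$$d-1>(D-1)^{q-1}.$$
The lower bound of [10, Theorem 1], whose exponent contains an unspecified constant, is replaced by $\Delta_2\asymp n^{1/r-1/2}$. The results of [10] also cover growing degrees and near-isometric $\ell_q$ bounds, which are not treated here.

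**Remark 4.5 (The loss comes from the denominator).** Fix any $u\in(1,r)$. For $h\in\ker A$ and $|S|\le s$, Theorem 4.2 gives
$$\|h_S\|_p\le s^{1/p-1/u}\|h\|_u\le C(s/n)^{1/p-1/u}\|h\|_p.$$
The $\ell_p$ null space property therefore holds for $s\le cn$. On the same matrices, minimizing the numerator alone recovers linearly many nonzeros, whereas dividing it by $\|x\|_q^p$ with $q\ge r$ destroys this property. By Proposition 4.1(ii), the failure above $Cs_*(n)$ affects every signal with equal nonzero magnitudes, whatever its support and signs. For $p=1$, part (iii) shows that uniform local optimality ends at the same order $s_*(n)$.

The table evaluates $s_*(n)$ for three parameter pairs tested in [7]. Decimals are rounded.

| $(d,D)$ | $r$ | $(p,q)=(0.7,1.5)$ | $(1,1.5)$ | $(1,2)$ |
|---|---|---|---|---|
| $(4,8)$ | $1.565$ | $n$ | $n$ | $n^{0.722}$ |
| $(3,5)$ | $3/2$ | $n/(\log n)^{7/8}$ | $n/(\log n)^2$ | $n^{2/3}$ |
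| $(3,6)$ | $1.431$ | $n^{0.958}$ | $n^{0.903}$ | $n^{0.602}$ |

## 5. Stable Recovery for $\mathcal Q^\varepsilon_{p,q}$ Minimization

### 5.1. Error bounds for compressible signals

We combine Corollary 3.3 with the usual cone inequality for the ratio model. A version of that inequality is recorded in [7, Lemma 6.1], where it is attributed to Zhu et al.

**Theorem 5.1.** *Let $A$ be $(d,D)$-regular with property $\mathrm E(K)$, and let $1\le s\le n$ and $1\le k\le\gamma n$ be integers. Suppose that $x\ne0$, $\|Ax-b\|_2\le\varepsilon$ and*
$$\beta:=\max\Big\{\frac{\|x\|_p}{\|x\|_q},\ s^{1/p-1/q}\Big\}\le c\,\Lambda_{p,q}(k),$$
*where $c$ is a sufficiently small constant. Let $\hat x$ be any feasible point of $\mathcal Q^\varepsilon_{p,q}$ whose objective is at most that of $x$. Then, for each $1<u<\infty$,*
$$\|\hat x-x\|_u\le C\,\Gamma_u(k)\Big(k^{1/r-1/p}\sigma_s(x)_p+k^{1/r-1/2}\varepsilon\Big).$$

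*Proof.* Put $h=\hat x-x$ and $\sigma=\sigma_s(x)_p$, and let $S$ index the $s$ largest entries of $x$. Subadditivity of $t\mapsto t^p$ and the comparison of objectives give
$$\|x\|_p^p-2\sigma^p+\|h\|_p^p-2\|h_S\|_p^p\le\|\hat x\|_p^p\le\frac{\|x\|_p^p}{\|x\|_q^p}\|\hat x\|_q^p\le\|x\|_p^p+\beta^p\|h\|_q^p.$$
Since $\|h_S\|_p\le\beta\|h\|_q$, we obtain $\|h\|_p\le C(\sigma+\beta\|h\|_q)$. Apply Corollary 3.3 with exponent $q$, and use $\|Ah\|_2\le2\varepsilon$:
$$E_k(h)\le Ck^{1/r-1/p}\sigma+\frac{C\beta}{\Lambda_{p,q}(k)}E_k(h)+2k^{1/r-1/2}\varepsilon.$$
For small $c$, the middle term is at most $E_k(h)/2$ and can be absorbed. A second application of Corollary 3.3, with exponent $u$, finishes the proof. ∎

### 5.2. The order of the noise amplification

Let $\mathcal N_{p,q}(A,s)$ be the supremum of $\|\hat x-x\|_q/\varepsilon$ over nonzero $s$-sparse $x$, noise levels $\varepsilon>0$, data $b$ with $\|Ax-b\|_2\le\varepsilon$, and minimizers $\hat x$ of $\mathcal Q^\varepsilon_{p,q}$.

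**Theorem 5.2.** *Under the assumptions of Theorem 4.2, there are constants $s_0,c>0$ such that, with high probability and uniformly for $s_0\le s\le c\,s_*(n)$,*
$$
\mathcal N_{p,q}(A,s)\asymp\begin{cases}s^{1/q-1/2},&q<r,\\[2pt] s^{1/r-1/2}(\log s)^{\frac{2-p}{2(r-p)}},&q=r,\\[2pt] s^{(1/r-1/2)/\theta},&q>r.\end{cases}
$$

*Proof.* Put $\beta=s^{1/p-1/q}$. In the three respective cases, let $k(s)$ equal $s$, $s(\log s)^{p/(r-p)}$ and $s^{1/\theta}$. Fix $M>0$ and set $k=\lceil Mk(s)\rceil$. By (2.1), for all $s\ge s_0(M)$,
$$\Lambda_{p,q}(k)\asymp M^{1/p-1/\min(q,r)}\,\beta,\tag{5.1}$$
with implied constants independent of $M$. For each fixed $M$, the quantity $\Gamma_q(k)k^{1/r-1/2}$ has the order stated in the theorem. Also $k\le\gamma n$ for large $n$, provided that $s\le c\,s_*(n)$ with $c$ small enough in terms of $M$.

*Upper bound.* Every nonzero $s$-sparse $x$ has $\|x\|_p/\|x\|_q\le\beta$. Choose $M$ large. By (5.1), Theorem 5.1 applies with $u=q$ and gives the claim.

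*Lower bound.* Let $x$ have $s$ equal nonzero entries, with $\|x\|_q=1$ and hence $\|x\|_p=\beta$. Put $b=Ax$ and $S=\operatorname{supp}x$. If $\|z-x\|_q\le1/2$, then $\|z\|_q\le3/2$ and
$$\|z\|_p^p\ge\beta^p-\|(z-x)_S\|_p^p\ge(1-2^{-p})\beta^p.$$
The objective at $z$ is therefore at least $a\beta^p$, where $a=(2/3)^p(1-2^{-p})$.

Fix $t>1$ with $2(t-1)^{-p}<a$. The vector $y$ of Proposition 3.4 satisfies $\|y\|_p\le k^{1/p-1}\|y\|_1$, so $\|y\|_p/\|y\|_q\le C\Lambda_{p,q}(k)$. By (5.1), this is at most $\beta/t$ when $M$ is small. Rescale $y$ so that $\|y\|_q=t$. Then
$$\|y\|_p\le\beta,\qquad\|Ay\|_2\le\varepsilon:=\frac{C\,k^{1/2-1/r}}{\Gamma_q(k)}.$$
The point $x+y$ is feasible and has objective at most $2\beta^p(t-1)^{-p}<a\beta^p$. Hence every minimizer satisfies
$$\|\hat x-x\|_q>\tfrac12\ge c\,\Gamma_q(k)\,k^{1/r-1/2}\,\varepsilon.$$

It remains to check that a minimizer exists. If $\|b\|_2>\varepsilon$, the set $\{z:\|Az-b\|_2\le\varepsilon\}$ is closed and avoids the origin. Its points with objective at most $\beta^p$ form a bounded set, by Theorem 5.1 applied as in the upper bound. The minimum is therefore attained.

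If $\|b\|_2\le\varepsilon$, a small nonzero multiple of a coordinate vector is feasible. Indeed, when $b=Ax\ne0$ some column is not orthogonal to $b$, and when $b=0$ any column will do. Such a vector has the least possible objective, namely $1$. ∎

**Remark 5.3 (Comparison with arbitrary decoders).** Take $y$ from Proposition 3.4 with $k=s$ and exponent $u$, and rescale it so that $\|Ay\|_2=\varepsilon$. Both $y$ and $-y$ are consistent with $b=0$. Thus every decoder has worst-case $\ell_u$ error at least
$$c\,\Gamma_u(s)\,s^{1/r-1/2}\,\varepsilon.$$
When $q<r$, Theorem 5.1 with $k\asymp s$ attains this order for every $1<u<\infty$. When $q\ge r$, Theorem 5.2 shows that the ratio model misses it in the $\ell_q$ norm by a factor that tends to infinity with $s$.

## 6. Conclusion and future work

For random regular sensing matrices, the admissible denominators of the $\ell_p^p/\ell_q^p$ model are described by the single inequality $(D-1)^{q-1}<d-1$. When it holds, the model recovers linearly many nonzeros and has order-optimal noise amplification. At equality both properties fail by explicit powers of a logarithm, and beyond equality they fail polynomially. A smaller $p$ reduces the loss but does not move the threshold. In particular, $q=2$ lies beyond the threshold for all fixed degrees.

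The constants have not been optimized, and the value of $\gamma$ given by the proof is small. The results concern the optimization model and make no claim about a particular solver. The positive results hold for every regular matrix with logarithmic expansion, while the matching negative results are proved for the random ensembles. It remains open whether a structured matrix with the same degrees can admit a larger denominator exponent. Irregular degrees and entries of unequal magnitude are also left for future work.
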